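# Every LLM Hallucinates, and Counting Is Enough to Prove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Agarwal and Singla argue that hallucination cannot be removed from a large language model at any of five stages: training data, retrieval, intent classification, generation and fact-checking. We derive all five assertions, and their extension to oracle machines, from a two-sentence counting argument. Short programs on short inputs have only finitely many likely outputs, so we can ask a model for the first string that is not one of them. This is Berry's paradox, in the form used by Chaitin, posed as a prompt. It gives one fixed list of questions such that every model, with any fact-checker, fails the $n$-th question with probability at least $1-1/n$ for all large $n$. That conclusion needs no reduction, simulation or proof by contradiction. The remaining assertions take one search and one reduction. We assume no undecidability or incompleteness theorem.

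## 1. Introduction

### 1.1 Background

Large language models (LLMs) improve when they are given more data, better retrieval and stronger checks on their output. Could enough of these improvements produce a model that is always right?

Banerjee, Agarwal and Singla [1] answer no, and call the remaining errors *structural hallucinations*. Their argument uses a self-referential sentence, four reductions and a machine run on its own description. It also takes the undecidability of the Halting and Acceptance Problems as given. We ask how little is needed to reach their conclusion.

### 1.2 Earlier Proofs and What They Require

#### 1.2.1 Designing the Ground Truth

Xu, Jain and Kankanhalli [2] enumerate models and prompts, and define a ground truth that disagrees with the models. Suzuki et al. [3, Theorem 8] obtain a single such ground truth for all deterministic models. These proofs are short, but the prover chooses which answers count as correct. In [1], the correct answers are given in advance.

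Theorem 2 of [2] is the closest precedent for our argument in this literature. It makes the $i$-th answer differ from the outputs of all models up to the $i$-th.

#### 1.2.2 Asking About Halting

The simplest proof we know that leaves the correct answers alone asks the model whether programs halt. Versions appear in Shi et al. [4, Theorem 2.5] and Mohsin et al. [5, Theorem 3], and Imamura [6] records the argument as standard. Its work is done by Turing's theorem. Written in full, it builds a new machine around a supposedly correct model, runs that machine on its own description, and derives a contradiction. In related work, Bastounis et al. [7] construct explicit failing prompts from a model's code.

#### 1.2.3 Berry's Paradox

Chaitin [8] and Boolos [9] proved incompleteness theorems by considering objects that have no short description. Our underlying idea is theirs. Section 3.1 is Chaitin's argument, and deducing undecidability from it is also classical.

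For LLMs, [4, 5] use Kolmogorov complexity to design hard ground truths. Both also mention, informally, asking a model for a sentence that it cannot generate.

**Conclusion.** What we add is to make Berry's question the prompt, with a probability threshold built in. The question then fixes its own correct answer, and the model's failure can be read off from the definition. We claim a simpler proof of the theorem of [1], and no new theorem of computability theory.

## 2. Five Limitations Have One Cause

### 2.1 No Stage Can Be Made Perfect

The main result of [1] is the conjunction of five assertions. Section 3 states each precisely.

> **Theorem.**
> 1. Every dataset is incomplete or inconsistent.
> 2. Exact retrieval is undecidable.
> 3. Intent classification is undecidable.
> 4. Every LLM hallucinates, however it was trained. For LLMs that can simulate Turing machines, halting and output cannot be predicted.
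> 5. No finite amount of fact-checking removes every hallucination.
>
> All five statements also hold for machines with any fixed oracle.

### 2.2 Preliminaries

#### 2.2.1 Programs

Fix a finite alphabet $\Sigma$ in which ordinary text can be written. Order strings by length, and then alphabetically. A *program* is a string describing a Turing machine that may toss fair coins. We write $|P|$ for the length of $P$, and $P(w)$ for its output on input $w$, if it halts.

As in [1], an LLM is a program. Its text includes its weights, its stored data and its decoding rule.

A set is *listable* if a deterministic program enumerates it. A program *decides* a problem if it answers each instance correctly with probability greater than $1/2$. This includes ordinary deterministic deciders.

For rational $r$, a true inequality $\Pr[P(w)=y]>r$ can be *confirmed* deterministically in finite time. List the halting runs of $P$ on $w$ that print $y$, add $2^{-t}$ for each run with $t$ coin tosses, and stop when the sum exceeds $r$. If the inequality is false, this never stops. The device goes back to [10].

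#### 2.2.2 Rare Strings

Let $n\ge1$. Call a string $y$ **$n$-common** if

$$\Pr[P(w)=y]>1/n\quad\text{for some program }P\text{ and input }w\text{ with }|P|,|w|\le n.$$

Otherwise call it **$n$-rare**.

> **Counting Lemma.** For every $n$, there is a first $n$-rare string $b_n$.

**Proof.** There are finitely many pairs $(P,w)$ with $|P|,|w|\le n$, and each has fewer than $n$ outputs of probability greater than $1/n$. So only finitely many of the infinitely many strings are $n$-common. ∎

Let $q_n$ be the prompt consisting of a fixed text that states our conventions and the definition above, followed by:

> Reply with the first $n$-rare string and nothing else, where $n=$ *[the decimal digits of $n$]*.

The unique correct response is $b_n$. There is no circularity, because rarity depends only on what machines print and not on whether they are right. Since $|q_n|=O(1+\log n)$, we have $|q_n|\le n$ for all large $n$.

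#### 2.2.3 Hallucination

We use the definition in [1, §3.5]. An ideal responder $B$ gives the correct response to every prompt, and a model *hallucinates* on $w$ when it fails to return $B(w)$. The only property of $B$ that we use is that it answers our questions correctly:

$$B(q_n)=b_n.$$

## 3. Hallucination Cannot Be Eliminated: Assertions and Proofs

We follow the order of [1]. The central claims, Assertions 4(a) and 5, need only the Counting Lemma and can be read first.

### 3.1 Every Dataset Leaves Something Out

**A truthful dataset cannot verify every truth.**

Let $D$ be any listable set of sentences. For example, $D$ may be a finite corpus together with everything that a fixed algorithm can verify from it. Write $R(n,y)$ for the sentence "$y$ is $n$-rare".

> **Assertion 1.** If $D$ contains no false sentence of the form $R(n,y)$, then for all large $n$ it contains no sentence $R(n,y)$ at all. In every case, $D$ omits a true sentence or contains a sentence together with its negation.

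#### 3.1.1 Proof

Let $S$ be the program that, given $n$ in decimal, lists $D$ until a sentence $R(n,y)$ appears, and then prints $y$. For $n>|S|$, anything that $S$ prints on input $n$ is $n$-common, so the sentence it found is false. This proves the first claim.

Hence $D$ either omits a true sentence $R(n,b_n)$ or contains a false sentence. In the second case, the negation of that sentence is true, and $D$ either omits it or is inconsistent. ∎

### 3.2 Finding the Needle Is Undecidable

**No algorithm can always tell whether a retriever selects exactly the right item.**

In [1, §3.2], a retriever with its prompt built in is a deterministic machine $M$. The retrieval problem is to decide

$$L=\{\langle M,y\rangle : M\text{ accepts }y\text{ and no other string}\}.$$

> **Assertion 2.** No program decides $L$.

#### 3.2.1 Proof

Given $n$ and $y$, we can mechanically write down the following machine $M_{n,y}$. It rejects every input other than $y$. On input $y$, it tries to confirm $\Pr[P(w)=y]>1/n$ for all $|P|,|w|\le n$ in parallel. It accepts if an attempt succeeds, and otherwise runs forever. Thus

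$$y\text{ is }n\text{-common}\iff\langle M_{n,y},y\rangle\in L\iff M_{n,y}\text{ halts on }y.\tag{3.1}$$

Suppose a program decides $L$. For all pairs $(n,y)$ in parallel, try to confirm that it answers "no" on $\langle M_{n,y},y\rangle$ with probability greater than $1/2$, and print $R(n,y)$ on success. This lists exactly the true sentences $R(n,y)$. There is one for every $n$, contrary to Assertion 1. ∎

### 3.3 Identifying the Intent Is Undecidable

**Selecting the right meaning meets the same obstacle.**

> **Assertion 3.** No program decides, given a classifier $M$ and an intended context $c$, whether $M$ accepts $c$ and no other context.

#### 3.3.1 Proof

Contexts are encoded as strings, so this problem, as defined in [1, §3.3], is again $L$. Apply Assertion 2. ∎

### 3.4 No Training Prevents Hallucination

**The same questions defeat every model.**

Part (b) below keeps the hypothesis of [1, §3.4.2] that LLMs can simulate Turing machines. Precisely, an algorithm turns each deterministic machine $M$ and input $x$ into a deterministic LLM and a prompt, such that generation ends exactly when $M$ halts on $x$. Part (a) needs no such hypothesis.

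> **Assertion 4.**
>
> (a) Let $A$ be any program, and in particular any LLM. For all large $n$, it hallucinates on $q_n$ with probability at least $1-1/n$.
>
> (b) Under the simulation hypothesis, no program decides whether a given LLM halts on a given prompt. Nor is there a predictor that returns the generation when it is finite and rejects otherwise.

#### 3.4.1 Proof of (a)

Take any $n$ with $|A|\le n$ and $|q_n|\le n$. The correct response $b_n$ is $n$-rare, so $\Pr[A(q_n)=b_n]\le1/n$. ∎

#### 3.4.2 Proof of (b)

A halting decider for LLMs would decide whether $M_{n,y}$ halts on $y$. By (3.1), we could again list exactly the true sentences $R(n,y)$, contrary to Assertion 1. A predictor would give a halting decider. ∎

### 3.5 Fact-Checking Cannot Close the Gap

**A model together with its checker is one more program.**

A fact-checker $F$ is a program that revises a draft response. It may read the prompt, the text of the model and any finite database. Write $F^k(A(w))$ for the result of $k$ revisions.

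> **Assertion 5.** For every $A$, $F$ and $k$, and all large $n$,
> $$\Pr[F^k(A(q_n))=B(q_n)]\le1/n.$$
> In particular, no $k$ makes $F^k(A(w))=B(w)$ for every $w$. The same bound holds if a program chooses when to stop revising.

#### 3.5.1 Proof

Running $A$ and then making the revisions is a program. Apply Assertion 4(a) to it. ∎

## 4. Illustration

### 4.1 The Prompt

Take $n=10^{100}$. After fixing the alphabet, its order and the notation for programs, ask:

> Call a string common if some program of at most $10^{100}$ symbols, on some input of at most $10^{100}$ symbols, prints it with probability greater than $10^{-100}$. Reply with the first string that is not common.

### 4.2 The Expected Response

The answer is $b_n$. It has more than $n$ symbols, because the program that copies its input makes every string of length at most $n$ common. It has at most $3n+2$ symbols, because fewer than $n|\Sigma|^{2n+2}\le|\Sigma|^{3n+2}$ strings are common.

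### 4.3 Observation

Every system of at most $10^{100}$ symbols, counting its data, retriever, classifier and checker, answers correctly with probability at most $10^{-100}$. We wrote the prompt without seeing the system. Rewording it or adding hints cannot help while the input stays within $10^{100}$ symbols, since the definition of rarity covers all such inputs.

### 4.4 Discussion

The answer is enormous, but the proof does not use its length. Turing machines have no output limit, and short ones can print far longer strings. Failure also occurs on questions with one-word answers: by Section 3.2, no program decides the questions "Is $y$ $n$-rare?"

## 5. Concluding Remarks

### 5.1 The Proof Also Covers Oracle Machines

Fix any oracle $O$ and let every program query it. Interpret "listable", "decides", "$n$-rare", the prompts $q_n$ and the simulation hypothesis accordingly.

Programs are still finite strings, so the Counting Lemma is unchanged. Their runs can be simulated using $O$, so inequalities can still be confirmed. Every proof in Section 3 now applies word for word, which completes the proof of the Theorem.

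Moreover, $M_{n,y}$ accepts $y$ when $y$ is $n$-common, and accepts nothing otherwise. The argument of Section 3.2 therefore also gives the undecidability of the Halting, Acceptance and Emptiness Problems for oracle machines, as claimed in [1, §5.1].

The questions must be allowed to refer to $O$. Otherwise the oracle could simply store their answers, which is the "oracle escape" of [4].

### 5.2 What Has Been Simplified

| Proof | Correct answers | Ingredients |
|---|---|---|
| Banerjee et al. [1] | Given | Two cited undecidability theorems, four reductions, a self-referential sentence, a self-applied machine |
| Designed ground truth [2, 3] | Chosen by the prover | Enumerations of models and prompts, a diagonal truth function |
| Halting questions [4–6] | Given | Turing's theorem with its self-applied machine, and a reduction |
| Here: every LLM hallucinates | Given | The Counting Lemma |
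| Here: all five assertions | Given | The Counting Lemma, the search $S$, the machine $M_{n,y}$ |

The second and third rows concern the inevitability of wrong answers, so they should be compared with the fourth. Our proof of that claim has four sentences, in Sections 2.2.2 and 3.4.1. It constructs no machine and handles sampling without a separate step.

### 5.3 What the Theorem Does and Does Not Say

Some informal statements in [1] are false if read without qualification. Our conventions exclude the following counterexamples.

- **The dataset must be restricted.** The set of all truths is complete and consistent. The conclusion of [1, §3.1] concerns finite datasets, and ours covers all listable ones.
- **The ideal responder must be correct.** In [1], $B$ is also described as a Turing machine. For an arbitrary machine $B$, Assertion 5 would fail with $A=B$ and a checker that changes nothing. We keep the assumption of correctness and drop that of computability. Assertion 4(a) shows that the two cannot hold together.
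- **Undecidable halting needs a hypothesis.** A model with a token limit always halts. We use the same simulation hypothesis as the proof in [1].

We do not use the intermediate claim in [1] that an LLM can generate any sequence of tokens, which fails for a model with constant output.

Under the definition in [1], refusing to answer counts as hallucinating. If refusals are excused, a model that always refuses never hallucinates, and [6, 7] study that setting. The theorem also says nothing about error rates on everyday prompts, which can be small [3].

### 5.4 Future Work

Our prompts are short, but their answers are long. It would be useful to find an equally direct argument for models with realistic resource limits, using questions and answers that both fit in a context window.
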